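# FINITELY MANY SPECTRAL MOMENTS GOVERN HOW TRANSFORMERS GENERALISE IN IN-CONTEXT REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformers pretrained for in-context regression on a few simple covariance spectra remain accurate on spectra they have never encountered, even though they do not implement any of the proposed regression algorithms. We prove a generalisation theorem that requires no algorithmic description of the model. Consider an $L$-layer softmax Transformer with LayerNorm and GELU feedforward layers, of polynomial size and with arbitrary polynomially bounded weights. Suppose that, on one pretraining spectrum, the arguments of its nonlinearities fluctuate subpolynomially in the dimension $d$. We show that its loss is then the same, up to a vanishing error, on every spectrum that shares the first $K=2^{O(L)}$ moments. Nothing is assumed about its behaviour on the test distribution, and $K$ does not grow with $d$. Consequently, accuracy on spectra with $K+3$ distinct levels implies accuracy on all spectra in the same range and, after random rotation and a small perturbation of the prompt, on every design matrix in that range. A construction shows that exponentially many moments and levels are necessary.

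## 1 INTRODUCTION

A pretrained model is useful for statistical inference only if it can be trusted on datasets unlike those it was trained on. Since Garg et al. (2022), this question has been studied for in-context learning (ICL) through linear regression. The model receives a design $X\in\mathbb R^{n\times d}$, responses $y=X\beta+\varepsilon$ and a query $x_\star$, and predicts $y_\star=x_\star^\top\beta$. When $\beta$ and $\varepsilon$ are standard Gaussian, the optimal predictor for every design is the ridge predictor

$$f_R(X,y,x_\star)=x_\star^\top(M+I_d)^{-1}X^\top y,\qquad M=X^\top X. \tag{1}$$

A recent systematic study (Anonymous, 2027) made three observations about how trained Transformers approximate Eq. (1). Pretraining on two narrow spectral families transfers to much richer spectra. The error is largely organised by two summaries of the spectrum, its scale and its effective dimension. At fixed values of these summaries, spectra with only two levels come close to the largest error found.

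The same study showed that these models violate invariances of gradient descent and Newton–Schulz iteration. Their generalisation therefore cannot be deduced from the guarantees of those algorithms. Density-ratio bounds for covariate shift do not help either, because different limiting spectra give asymptotically singular prompt distributions. This leaves open why a low-dimensional curriculum should constrain a flexible network on a $d$-dimensional family of spectra.

We show that the constraint comes from the architecture.

- **The loss depends on finitely many spectral moments.** If the internal signals of an $L$-layer Transformer are moderate on one spectrum, they remain moderate on every spectrum with the same first $2^{O(L)}$ moments, and the loss is asymptotically unchanged (Theorem 1). The weights need not be symmetric, optimal or of small norm.
- **Spectra with few levels form a complete curriculum.** Every spectrum has a twin with $2^{O(L)}$ levels on which all such Transformers have asymptotically the same excess risk (Corollary 1). A curriculum needs to cover the test distribution only in a space of bounded dimension (Corollary 2).
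- **Exponential dependence on depth is necessary.** Some $L$-layer Transformers are accurate on all spectra with about $3^L/18$ levels, yet predict nearly zero on an evenly spaced spectrum (Theorem 2).

### 1.1 Related Work

Failures under covariate shift are documented by Ahuja & Lopez-Paz (2023), and analysed for one linear-attention layer by Zhang et al. (2024). The closest positive result is that of Gatmiry et al. (2024), who prove transfer across covariances for optimal looped linear-attention models and show that it can fail without weight sharing. Bordelon et al. (2025) analyse deep linear attention on randomly rotated covariances. These models are polynomials in the prompt, so under random rotation their loss depends on finitely many moments for elementary reasons. We know of no earlier result of this kind for multi-layer softmax Transformers with general weights.

Ren et al. (2026) approximate smooth constant-depth networks with small spectral norms by polynomials whose degree grows with $d$. Our networks may have polynomially large weights, and our number of moments is independent of $d$. The conclusion is similar in spirit to the theorem that bounded independence fools constant-depth circuits (Braverman, 2010).

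The proof draws on four classical ideas:

- Landau's inequality for groups of isometries (Kallman & Rota, 1970);
- the partial-derivative method for iterated matrix products (Nisan & Wigderson, 1997), of which Lemma 2 is an analytic relative;
- divided-difference formulae for matrix functions (Daleckii & Krein, 1965);
- the geometry of level sets of power sums (Arnold, 1986; Kostov, 1989; Timofte, 2003).

## 2 SET-UP

### 2.1 PROMPT ENVIRONMENTS

Fix constants $\kappa\ge1$ and $\tau\in(0,1]$, and let $d\to\infty$ with $d\le n=O(d)$. A *spectrum* is a vector $\lambda\in[0,\kappa]^d$, and its *levels* are its distinct entries. With $\sigma_i=\sqrt{\lambda_i}$, put

$$X_0=Y\operatorname{diag}(\sigma)U^\top,\qquad \widetilde X=X_0+\tau n^{-1/2}G. \tag{2}$$

Here $U$ is Haar distributed on $O(d)$, and $G,\beta,\varepsilon,x_\star$ have standard Gaussian entries. These variables and the $n\times d$ matrix $Y$ are independent. The Transformer receives $(\widetilde X,y,x_\star)$, where $y=X\beta+\varepsilon$. We treat two environments.

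- In the *Gaussian environment*, $Y$ has independent $\mathcal N(0,1/n)$ entries and $X=\widetilde X$. Given $U$, the covariates are independent $\mathcal N(0,\Sigma/n)$ vectors, with $\Sigma=U\operatorname{diag}(\lambda)U^\top+\tau^2I_d$. Anonymous (2027) pretrains on contexts of this form.
- In the *fixed-spectrum environment*, $Y$ is a uniform orthonormal frame and $X=X_0$, so that $M$ has eigenvalues $\lambda$. These are the evaluation contexts of that study, except that the model sees the covariates with added noise of arbitrarily small size $\tau$.

### 2.2 TRANSFORMERS AND THEIR SIGNALS

Each context pair and the query form one token. The model has an affine embedding, $L$ pre-LayerNorm blocks, a final LayerNorm and an affine readout $f$. Each block contains multi-head softmax attention and a two-layer GELU network. Biases, additive positional embeddings and any fixed attention mask are allowed. The LayerNorm epsilon is a positive constant $\epsilon$.

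We consider sequences of models indexed by $d$, with $L$ fixed. A model has *size exponent* $c\ge1$ if all widths, numbers of heads and absolute values of parameters are at most $d^c$.

The *signals* of the model are the arguments of its nonlinearities at every token: the attention logits, the GELU pre-activations and the variances computed by LayerNorm. The model is *moderate* on a set $\mathcal S=\mathcal S_d$ of spectra if, for every fixed $p\ge1$,

$$\sup_{\lambda\in\mathcal S}\ \max_{\text{signals }g}\ \big(\mathbb E_\lambda|g-\mathbb E_\lambda g|^p\big)^{1/p}\le d^{o(1)}. \tag{M}$$

For example, (M) holds if the signals have subexponential fluctuations of polylogarithmic size. It places no restriction on their means or on their derivatives with respect to the prompt.

### 2.3 EVALUATION

Write $\mathcal L(\lambda)=\mathbb E_\lambda(f-y_\star)^2$ for the loss, which equals $d$ for the zero predictor. The ridge predictor has loss $d-\bar d_{\rm eff}(\lambda)$, where $\bar d_{\rm eff}(\lambda)=\mathbb E_\lambda\operatorname{tr}[M(M+I_d)^{-1}]$ is the mean effective dimension. The normalised excess risk is

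$$\mathcal E(\lambda)=\frac{\mathbb E_\lambda(f-f_R)^2}{d}=\frac{\mathcal L(\lambda)-d+\bar d_{\rm eff}(\lambda)}{d}. \tag{3}$$

The relative risk of Anonymous (2027) is $d\,\mathcal E/\bar d_{\rm eff}$. Finally, let

$$m_K(\lambda)=\Big(\sum_i\lambda_i,\ \sum_i\lambda_i^2,\ \dots,\ \sum_i\lambda_i^K\Big).$$

Its first coordinate determines the input scale.

## 3 WHAT DOES A TRANSFORMER SEE OF THE SPECTRUM?

### 3.1 Agreement across spectra

**Theorem 1** *For every $c$ there is an integer $A$ with the following property. Let $K=A^L$, and consider either environment. Suppose that an $L$-block Transformer of size exponent $c$ is moderate on $\mathcal S$. Then it is moderate on the set of all spectra $\lambda'$ such that $m_K(\lambda')=m_K(\lambda)$ for some $\lambda\in\mathcal S$. Moreover, for all sufficiently large $d$, every such pair satisfies*

$$|\mathcal L(\lambda')-\mathcal L(\lambda)|\le 1/d.$$

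The proof is in Appendices A and B.1. By Eq. (3), the risk is asymptotically a function of the effective dimension, the scale and $K-1$ further moments. The number $K$ is independent of $d$, $\kappa$ and $\tau$.

Condition (M) is imposed only on the pretraining spectra. One might expect that a signal with large incoming weights could be small during pretraining, through cancellation, and large on a new spectrum. The theorem excludes this whenever the moments agree.

### 3.2 How much spectral diversity does pretraining need?

Let $\mathcal T_r$ be the set of spectra with at most $r$ levels. In the next two results, $K=A^L$ and the Transformer has $L$ blocks and size exponent $c$.

**Corollary 1** *Every spectrum $\lambda$ has a twin $\lambda^\circ\in\mathcal T_{K+3}$, chosen independently of the weights, with $m_K(\lambda^\circ)=m_K(\lambda)$ and $\bar d_{\rm eff}(\lambda^\circ)=\bar d_{\rm eff}(\lambda)+o(d)$. Every Transformer that is moderate on $\mathcal T_{K+3}$ satisfies $\sup_\lambda|\mathcal E(\lambda)-\mathcal E(\lambda^\circ)|\to0$. In particular,*

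$$\sup_{\lambda\in[0,\kappa]^d}\mathcal E(\lambda)=\sup_{\lambda\in\mathcal T_{K+3}}\mathcal E(\lambda)+o(1). \tag{4}$$

Replacing each spectrum of a curriculum by its twin therefore leaves the pretraining objective asymptotically unchanged on all such models.

Eq. (4) also gives a guarantee that assumes no distribution for the design. Take any $X$ with $\|X\|_{\rm op}^2\le\kappa$. Replace the prompt by $(OXQ,Oy,Q^\top x_\star)$ for independent Haar matrices $O,Q$, which preserves the ridge prediction, and add the noise in Eq. (2). The result has exactly the fixed-spectrum law. Hence the excess risk on this design is at most the right-hand side of Eq. (4).

There is a corresponding statement for average risk. Let $\nu$ and $\nu'$ be the pretraining and test distributions over spectra.

**Corollary 2** *Suppose that the Transformer is moderate on the support of $\nu$, and that the law of $(m_K,\bar d_{\rm eff})\in\mathbb R^{K+1}$ under $\nu'$ is at most $W$ times its law under $\nu$. Then, for all sufficiently large $d$,*

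$$\mathbb E_{\nu'}\mathcal E\le W\,\mathbb E_\nu\mathcal E+d^{-2}.$$

Here $\nu$ and $\nu'$ may have disjoint supports. Both corollaries are proved in Appendix B.2.

### 3.3 Deeper models need richer curricula

**Theorem 2** *Consider the Gaussian environment with $n=d$. Let $L\ge4$, $D=(3^{L-2}-1)/2$ and $\eta>0$. There is an $L$-block Transformer, whose size exponent is an absolute constant and which is moderate on all spectra, such that for all sufficiently large $d$:*

1. *$\mathcal E(\lambda)^{1/2}\le e^{-D/(20\kappa)}+\eta$ for every $\lambda\in\mathcal T_D$;*
2. *$\mathbb E_\lambda f^2\le\eta d$ for the spectrum $\lambda_i=\kappa i/d$.*

*If $\eta$ is small enough, two spectra with the same $m_{D-3}$ have losses differing by $\Omega(d)$.*

The proof is in Appendix B.3. For every sufficiently large size exponent, the number of moments that determine the loss and the number of levels in a complete curriculum are thus both $2^{\Theta(L)}$.

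## 4 A TRANSFER PRINCIPLE FOR SMOOTH CIRCUITS

### 4.1 The general statement

Theorem 1 uses little that is specific to attention or to linear regression. Write $V\prec d^b$ if $\|V\|_p\le d^{b+o(1)}$ for every fixed $p$, uniformly over the family under discussion, where $\|\cdot\|_p$ is the $L^p$ norm. These bounds multiply, by Hölder's inequality. They also survive maxima over polynomially many variables, since $p$ may be taken arbitrarily large.

Let $\mathcal A$ be a random linear map from $d\times d$ matrices, with the Frobenius norm, to a Euclidean space. Let $\omega$ be an auxiliary random vector. Assume that both have finite moments of all orders and that $\|\mathcal A\|_{\rm op}\prec d^{1/2}$. Assume also that their joint law is unchanged when $\mathcal A$ is replaced by $H\mapsto\mathcal A(OHO')$, for any $O,O'\in O(d)$. The observation is

$$Z=\mathcal A(H)+\xi,\qquad H=\operatorname{diag}(\sigma), \tag{5}$$

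where $\xi$ is an independent standard Gaussian vector.

A *circuit* with $T$ stages and exponent $a\ge1$ is a finite collection of functions of $(Z,\omega)$, called nodes. The nodes of stage $0$ are the constant $1$ and the coordinates of $Z$ and $\omega$. Each later node is a linear combination, with deterministic coefficients of total absolute value at most $d^a$, of terms of two kinds:

- products of two nodes of earlier stages;
- values $\rho(g_1,\dots,g_q)$ of a smooth function of $q\le d^a$ nodes of earlier stages.

For every $r\ge1$, we require $\sum_{l_1,\dots,l_r}|\partial_{l_1}\cdots\partial_{l_r}\rho|\le C_r$ everywhere, with $C_r$ independent of $d$ and $\rho$. We also require $g\prec d^a$ uniformly over nodes and spectra. The arguments of the functions $\rho$ are the signals, and moderation is defined by (M).

**Theorem 3** *Fix $T$, $a$ and an integer $K\ge(18a+24)^{T+1}$. Suppose that the circuit is moderate at $\lambda$. Then it is moderate on*

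$$\mathcal F=\{\lambda'\in[0,\kappa]^d:m_K(\lambda')=m_K(\lambda)\},$$

*and the expectation of every node varies by at most $d^{-2+o(1)}$ over $\mathcal F$.*

This covers non-Gaussian coefficient priors, and labels generated by a random smooth network whose own signals are moderate. It also covers statistics of several forward passes, such as the mean squared discrepancies under covariate and context rotations measured by Anonymous (2027).

### 4.2 Outline of the proof

Moderate signals have small derivatives of every order, even when the weights are large (Lemma 1). We then contract a high-order derivative of a node around a long cycle of matrix indices. Each time the chain rule cuts this cycle, we gain a factor $d^{-1/2}$, and a shallow circuit must cut a long cycle many times (Lemma 2).

In expectation, these contractions are divided differences of the gradient with respect to the spectrum. The gradient is therefore nearly orthogonal to motions that preserve $m_K$ (Lemma 3), and such motions connect $\mathcal F$ efficiently (Lemma 4).

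These steps need moderation throughout $\mathcal F$, whereas it is assumed at one point. We propagate it one stage at a time. The change in the $p$-th moment of a signal can be bounded in terms of that same moment, using a number $K$ that does not depend on $p$.

## 5 DISCUSSION

A Transformer can generalise across spectra without implementing an invariant algorithm, because its depth limits the spectral information to which its loss responds. This supplies a reason for the qualitative findings of Anonymous (2027): a few summaries organise the error, spectra with few levels realise the worst case, and further spectral diversity eventually stops mattering.

The results have limits. They are asymptotic in $d$, the constant $A$ is large, and the moments must agree exactly. They do not predict the errors measured at $d=40$. By Theorem 2, the empirical adequacy of just two levels cannot follow from the architecture alone. We also assume (M) on the pretraining distribution and do not derive it from training. Removing it would mean controlling saturated networks, for which even lower bounds face circuit-complexity barriers (Chen et al., 2024).

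## A PROOF OF THE TRANSFER PRINCIPLE

Tensor norms are Euclidean. We allow $H=\operatorname{diag}(s)$ with $s_i=\pm\sigma_i$ in Eq. (5), since the signs do not affect the law of $(Z,\omega)$. For fixed $d$, all nodes and their derivatives grow at most polynomially in $(Z,\omega)$. Expectations may therefore be differentiated in $H$, and the moments used below are continuous in $H$.

Lemmas 1 and 2 are proved under the following hypothesis, which is vacuous for $t=0$.

**(H$_t$)** There are deterministic numbers $c_g$ such that $g-c_g\prec1$, uniformly over $\mathcal F$ and over the signals $g$ of stages less than $t$.

### A.1 From fluctuations to derivatives

**Lemma 1** *Assume* (H$_t$)*. Fix $j\ge1$ and $p\ge2$. Uniformly over $\mathcal F$, over nodes $g$ of stages at most $t$ and over real numbers $u$,*

$$\big\|\,\|\nabla_Z^jg\|\,\big\|_p\le d^{o(1)}\big(1+\|g-u\|_p\big).$$

*In particular, $\|\nabla_Z^jg\|\prec d^a$ for these nodes, and $\|\nabla_Z^jg\|\prec1$ for signals of stages less than $t$.*

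*Proof.* Let $\xi'$ be an independent copy of $\xi$. The rotations

$$R_\theta(\xi,\xi')=(\xi\cos\theta+\xi'\sin\theta,\ -\xi\sin\theta+\xi'\cos\theta)$$

preserve the probability measure. Let $\mathcal D$ denote differentiation along them. Taylor's formula gives

$$h\circ R_\theta=h+\theta\,\mathcal Dh+\int_0^\theta(\theta-\theta')\,(\mathcal D^2h)\circ R_{\theta'}\,d\theta',$$

so $\|\mathcal Dh\|_p\le2\|h\|_p/\theta+\theta\|\mathcal D^2h\|_p/2$. Optimising over $\theta>0$ yields $\|\mathcal Dh\|_p^2\le4\|h\|_p\|\mathcal D^2h\|_p$. Thus $2^{j^2}\|\mathcal D^jh\|_p$ is log-convex in $j$, and for $J>j$,

$$\|\mathcal D^jh\|_p\le2^{jJ}\,\|h\|_p^{1-j/J}\,\|\mathcal D^Jh\|_p^{j/J}. \tag{6}$$

We prove by induction on the stage that, for every $j\ge1$ and $p\ge2$,

$$\|\mathcal D^jg\|_p\le d^{o(1)}(1+\|g-u\|_p). \tag{7}$$

First, $\mathcal D^Jg\prec d^{3a}$ for every fixed $J\ge1$. At stage $0$, this derivative is zero or a standard Gaussian variable. At a later stage, the induction hypothesis bounds every derivative of an earlier node by $\prec d^a$. With (H$_t$), it bounds every positive-order derivative of an earlier signal by $\prec1$. The product rule then gives $\prec d^{2a}$ for each product, and the chain rule gives $\prec1$ for each term $\rho(g_1,\dots,g_q)$. The coefficients contribute a further factor $d^a$.

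The exponent $3a$ does not depend on $J$. Applying Eq. (6) to $h=g-u$ gives

$$\|\mathcal D^jg\|_p\le d^{3aj/J+o(1)}(1+\|g-u\|_p).$$

Since $J$ is arbitrary, Eq. (7) follows.

Finally, $\mathcal D^jg$ is a polynomial in $\xi'$ of degree at most $j$, whose part of degree $j$ is $\nabla_Z^jg[\xi',\dots,\xi']$. Projecting onto Hermite polynomials of degree $j$ shows that $\mathbb E_{\xi'}(\mathcal D^jg)^2\ge j!\,\|\nabla_Z^jg\|^2$. Jensen's inequality completes the proof. ∎

### A.2 Long cycles are negligible

Put $k=2K$. A *configuration* consists of a choice of signs for $s$, disjoint sets $I_0,\dots,I_k\subset\{1,\dots,d\}$, and weights $w_j:I_j\to[-1,1]$. Arrange *positions* $0,\dots,k$ on a cycle, with subscripts taken modulo $k+1$. Position $j$ carries a pair of indices in $I_{j-1}\times I_j$, and edge $j$ joins positions $j$ and $j+1$.

For $i\ne i'$, let $E_{ii'}$ be the matrix with ones in entries $(i,i')$ and $(i',i)$ and zeros elsewhere. For a nonempty set $P$ of positions, define a tensor $T_P(g)$ by differentiating $g$ in $H$ once for each position in $P$. The derivative for a position carrying $(i,i')$ is taken in direction $d^{-1/2}E_{ii'}$. The result is evaluated at $H=\operatorname{diag}(s)$.

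To *contract* edge $j$, set the second index of position $j$ and the first index of position $j+1$ equal to $i$, multiply by $w_j(i)$, and sum over $i\in I_j$. If $\ell(P)$ edges have both ends in $P$, define

$$\mu_P(g)=d^{-\ell(P)/2}\,\big\|T_P(g)\text{ with these edges contracted}\big\|.$$

By Cauchy–Schwarz, one contraction within a tensor increases its norm by a factor of at most $\sqrt d$. Since $Z$ is affine in $H$,

$$\mu_P(g)\le\|T_P(g)\|\le B^{|P|}\,\|\nabla_Z^{|P|}g\|,\qquad B=1+\sqrt{2/d}\,\|\mathcal A\|_{\rm op}\prec1. \tag{8}$$

Contractions between different tensors are cheaper. Suppose that $P$ is partitioned into blocks $P_1,\dots,P_m$, and that $r$ edges join different blocks. The normalised contraction of $T_{P_1}(g_1)\otimes\dots\otimes T_{P_m}(g_m)$ then has norm at most

$$d^{-r/2}\prod_{i=1}^m\mu_{P_i}(g_i). \tag{9}$$

To see this, first contract within each block. Then merge the tensors one at a time, contracting at once all edges between the next tensor and those already merged. Each merger is a matrix product, Frobenius norms are submultiplicative, and the weights do not increase norms. The normalising factors of these $r$ edges remain.

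Let $b(P)$ be the length of the longest run of consecutive integers in $P$. Set

$$N=6a+8,\qquad e_t(b)=a(2t+1)-\frac N2\log\frac{b}{N^t}.$$

This exponent increases with $t$ and decreases with $b$. Since $N\log((1+r)/N)\le r$,

$$2a-\frac r2+e_{t-1}(b')\le e_t(b)\qquad\text{whenever }b'\ge\frac b{1+r}. \tag{10}$$

Since $k+1\ge(3N)^{T+1}$, we also have

$$e_{T+1}(k+1)\le a(2T+3)-(3a+4)(T+1)\le-4. \tag{11}$$

**Lemma 2** *Assume* (H$_t$)*. Uniformly over $\mathcal F$, configurations, nonempty sets $P$ and nodes $g$ of stages at most $t$,*

$$\mu_P(g)\prec d^{\,e_t(b(P))}.$$

*Proof.* We use induction on $t$. Nodes of stage $0$ are affine in $H$, so $T_P(g)=0$ when $|P|\ge2$. When $|P|=1$, the claim follows from Eq. (8).

For a node of stage $t\ge1$, expand $T_P(g)$ by the product and chain rules. Each term corresponds to a partition of $P$, and the number of partitions is bounded. If a partition cuts $r$ edges, it splits the longest run into at most $r+1$ pieces. Some block $P_1$ therefore has $b(P_1)\ge b(P)/(1+r)$.

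Apply Eq. (9), using the induction hypothesis for $P_1$, and Eq. (8) with Lemma 1 for the other blocks. In a product there is one other factor, differentiated or not, and it is $\prec d^a$. In a term $\rho(g_1,\dots,g_q)$, all other factors are derivatives of signals and are $\prec1$, while the partial derivatives of $\rho$ have bounded total absolute value. The coefficients of the node contribute $d^a$. The total exponent is at most $2a-r/2+e_{t-1}(b(P_1))$, and Eq. (10) applies. ∎

### A.3 Cycles control the spectral gradient

Let $\Psi$ be a polynomial in the nodes, and write $F(\sigma)=\mathbb E\Psi$. Let $\Theta_\Psi(\sigma)$ be the supremum of $\mathbb E\,\mu_{\{0,\dots,k\}}(\Psi)$ over configurations.

Call $v\in\mathbb R^d$ an *elementary direction* at $\sigma$ if it is supported on a set $J$ of $K+1$ indices at which the $\sigma_i$ are positive and distinct, and

$$\sum_iv_i\sigma_i^{2j-1}=0\qquad(j=1,\dots,K). \tag{12}$$

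**Lemma 3** *There is $C=C(K,\kappa)$ such that, for all sufficiently large $d$, every elementary direction satisfies*

$$|\nabla F(\sigma)\cdot v|\le C\,d\,\Theta_\Psi(\sigma)\,\|v\|_1.$$

*Proof.* Both sides are continuous in the coordinates outside $J$, so we may assume that all $\sigma_i$ are positive and distinct.

For symmetric $H$, put $\widetilde F(H)=\mathbb E\Psi(\mathcal A(H)+\xi,\omega)$, and let the symmetric matrix $\Phi(H)$ be its gradient. The function $\widetilde F$ is invariant under orthogonal conjugation. Differentiating this invariance gives

$$H\Phi(H)=\Phi(H)H. \tag{13}$$

Write $\phi_i=\Phi(\operatorname{diag}(s))_{ii}$. Since $\widetilde F(\operatorname{diag}(s))$ is even in each coordinate, $\phi_i=\operatorname{sign}(s_i)\,\partial_iF(\sigma)$.

For distinct indices $i_0,\dots,i_k$, set $H(u)=\operatorname{diag}(s)+\sum_{j=1}^ku_jE_{i_{j-1}i_j}$. For $0\le l\le m\le k$, define

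$$\gamma(l,m)=\partial_{u_{l+1}}\cdots\partial_{u_m}\Phi(H(u))_{i_li_m}\big|_{u=0}.$$

Then $\gamma(l,l)=\phi_{i_l}$. For $l<m$, applying the same derivatives to entry $(i_l,i_m)$ of Eq. (13) gives

$$s_{i_l}\gamma(l,m)+\gamma(l+1,m)=s_{i_m}\gamma(l,m)+\gamma(l,m-1).$$

This is the recursion for divided differences, so $\gamma(0,k)=\phi[s_{i_0},\dots,s_{i_k}]$. The derivative of $\widetilde F$ in direction $E_{i_ki_0}$ is $2\Phi_{i_0i_k}$. Taking the expectation of the fully contracted cycle therefore gives, for every configuration,

$$2d^{-(k+1)}\Big|\sum_{i_0\in I_0,\dots,i_k\in I_k}\ \prod_{j=0}^kw_j(i_j)\ \phi[s_{i_0},\dots,s_{i_k}]\Big|\le\Theta_\Psi(\sigma). \tag{14}$$

Choose disjoint sets $I_1,\dots,I_k$ of size $\lfloor d/(2k)\rfloor$ that avoid $J$, and give their indices positive signs. Take $I_0=\{i\}$ with $i\in J$. Newton's interpolation formula reads

$$\phi_i-\pi_{i_1\dots i_k}(s_i)=\phi[s_i,s_{i_1},\dots,s_{i_k}]\prod_{j=1}^k(s_i-s_{i_j}),$$

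where $\pi_{i_1\dots i_k}$ has degree less than $k$ and interpolates the points $(s_{i_j},\phi_{i_j})$.

Average this identity over $I_1\times\dots\times I_k$, and call the averaged polynomial $\pi$. Expanding the product gives $2^k$ terms, each equal to $\kappa^{k/2}$ times a product of admissible weights. By Eq. (14),

$$|\phi_i-\pi(s_i)|\le C\,d\,\Theta_\Psi(\sigma).$$

The polynomial $\pi$ depends neither on $i\in J$ nor on the sign of $s_i$. Using both signs shows that its odd part satisfies $|\partial_iF(\sigma)-\pi_{\rm odd}(\sigma_i)|\le C\,d\,\Theta_\Psi(\sigma)$. Since $\pi_{\rm odd}$ has degree at most $2K-1$, Eq. (12) gives $\sum_iv_i\pi_{\rm odd}(\sigma_i)=0$. The claim follows. ∎

### A.4 Moving between spectra with equal moments

We identify $\mathcal F$ with its image in the coordinates $\sigma$.

**Lemma 4** *Let $V$ be a continuously differentiable, permutation-invariant function of $\sigma$. Suppose that $|\nabla V\cdot v|\le\delta\|v\|_1$ for every elementary direction at every point of $\mathcal F$. Then $V$ varies by at most $\delta\sqrt\kappa\,d$ over $\mathcal F$.*

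*Proof.* Take $\sigma,\sigma'\in\mathcal F$, with $\sigma'$ sorted increasingly. The set

$$\mathcal Z=\big\{z\in\mathcal F:\ |V(z)-V(\sigma)|\le\delta\big(\|\sigma-\sigma'\|_1-\|z-\sigma'\|_1\big)\big\}$$

is compact and contains $\sigma$. It suffices to show that it contains $\sigma'$. Choose $z\in\mathcal Z$ minimising $\|z-\sigma'\|_1$. Sorting $z$ preserves $V$ and does not increase this distance, so we may take $z$ sorted. Suppose that $z\ne\sigma'$.

Call an index *rising* if $z_i<\sigma_i'$ and *falling* if $z_i>\sigma_i'$. Let $\Delta_i$ be the open interval between $z_i^2$ and $\sigma_i'^2$. If $i<j$ have opposite types, then $\Delta_i$ lies to the left of $\Delta_j$, because both vectors are sorted. Ignore indices of neither type, and group the others into maximal runs of one type.

There are at least $K+1$ runs. Otherwise, placing one root between each pair of successive runs gives a polynomial of degree less than $K$ that is positive on every rising interval and negative on every falling interval. Its antiderivative $Q$ has degree at most $K$ and satisfies $\sum_i[Q(\sigma_i'^2)-Q(z_i^2)]>0$. This contradicts equality of the moments.

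Choose one index from each of $K+1$ successive runs, and let $x_0\le\dots\le x_K$ be the corresponding values of $z_i^2$. Their types alternate. An equality $x_j=x_{j+1}$ can occur only when $x_j$ is falling and $x_{j+1}$ is rising.

Put $q(x)=\prod_j(x-x_j)$. A point just above a rising $x_j$ has $K-j$ roots to its right, and a point just below a falling $x_j$ has $K-j+1$. By alternation, $q$ has the same sign $\varsigma$ at all these points. For small $u>0$, the polynomial $q-\varsigma u$ therefore has $K+1$ distinct positive roots, one in each chosen interval $\Delta_i$. These roots are continuous at $u=0$, smooth for $u>0$, and move monotonically towards their targets.

Only the constant coefficient changes, so Newton's identities show that the first $K$ power sums of the roots are constant. Replacing the chosen coordinates of $z$ by the square roots of these roots gives a path in $\mathcal F$ whose velocity is elementary for $u>0$. After $\ell_1$ length $l>0$, the distance to $\sigma'$ has decreased by $l$, and $V$ has changed by at most $\delta l$. The new point lies in $\mathcal Z$, contradicting minimality. ∎

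### A.5 Propagating moderation

*Proof of Theorem 3.* Set $c_g=\mathbb E_\lambda g$, the mean at the given spectrum. We prove (H$_t$) for $t=0,\dots,T+1$ by induction.

Assume (H$_t$) with $t\le T$. Let $g$ be a signal of stage $t$, fix an even integer $p\ge2$, and put $\Psi=(g-c_g)^p$. By the chain rule, $T_{\{0,\dots,k\}}(\Psi)$ is a sum of boundedly many constant multiples of terms

$$(g-c_g)^{p-m}\,T_{P_1}(g)\otimes\dots\otimes T_{P_m}(g),\qquad1\le m\le p,$$

indexed by partitions of the cycle.

If a partition cuts $r$ edges, label its blocks so that $b(P_1)\ge(k+1)/(1+r)$. Lemma 2 and Eqs. (10) and (11) give

$$B^{k+1}d^{-r/2}\mu_{P_1}(g)\prec d^{-4}.$$

After applying Eqs. (8) and (9), exactly $p-1$ other factors remain. Each is either $|g-c_g|$ or the norm of a $Z$-derivative of $g$. By Lemma 1, each has $L^p$ norm at most $d^{o(1)}(1+\|g-c_g\|_p)$. Neither lemma requires $g$ itself to be moderate on $\mathcal F$. Hölder's inequality with $p$ equal exponents now gives, uniformly on $\mathcal F$,

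$$\Theta_\Psi\le d^{-4+o(1)}\big(1+\|g-c_g\|_p\big)^{p-1}\le d^{-4+o(1)}\,(1+\mathbb E\Psi).$$

By Lemma 3, the function $V=\log(1+\mathbb E\Psi)$ satisfies the hypothesis of Lemma 4 with $\delta=d^{-3+o(1)}$. Hence, uniformly over $\lambda'\in\mathcal F$,

$$1+\mathbb E_{\lambda'}(g-c_g)^p=(1+o(1))\big(1+\mathbb E_\lambda(g-c_g)^p\big)\le d^{o(1)}.$$

This holds for every even $p$ with the same $K$, which proves (H$_{t+1}$).

Hypothesis (H$_{T+1}$) implies moderation on $\mathcal F$, since $\|g-\mathbb Eg\|_p\le2\|g-c_g\|_p$. For any node $g$, Lemma 2 and Eq. (11) now give $\Theta_g\le d^{-4+o(1)}$ on $\mathcal F$. Lemmas 3 and 4, applied to $V=\mathbb Eg$, bound its variation by $d^{-2+o(1)}$. ∎

## B PROOFS OF THE RESULTS FOR TRANSFORMERS

### B.1 The Transformer as a circuit

*Proof of Theorem 1.* Take $\xi=(G,\varepsilon)$ and $\omega=(\beta,x_\star)$. In the fixed-spectrum environment, set

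$$\mathcal A(H)=\big(\tau^{-1}\sqrt n\,YHU^\top,\ YHU^\top\beta\big),$$

so that $Z=(\tau^{-1}\sqrt n\,\widetilde X,y)$. In the Gaussian environment, replace the second component of $\mathcal A$ by zero, so that $Z=(\tau^{-1}\sqrt n\,X,\varepsilon)$. In both cases

$$\|\mathcal A\|_{\rm op}\le\|Y\|_{\rm op}\big(\tau^{-1}\sqrt n+\|\beta\|\big)\prec d^{1/2}.$$

The required invariance holds because the laws of $Y$ and $U$ are invariant under right rotations.

One stage computes $y$ and $y_\star$, and a second computes the embeddings. Each block then takes ten stages. The first six compute the LayerNorm variances $v$, the factors $(v+\epsilon)^{-1/2}$, the queries, keys and values, the logits, the attention weights, and the new residuals. The other four compute the variances, the normalising factors, the GELU pre-activations, and the new residuals. Four final stages give the last variance, its normalising factor, $f$, and $(f-y_\star)^2$. Thus $T=10L+6$.

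The nonlinearities are admissible. GELU has bounded derivatives of every positive order. So does $(v+\epsilon)^{-1/2}$ on $v\ge0$, and it extends to the real line with the same property. For softmax, the identity $\partial_lp_j=p_j(\delta_{jl}-p_l)$ gives by induction

$$\sum_{l_1,\dots,l_r}|\partial_{l_1}\cdots\partial_{l_r}p_j|\le2^rr!.$$

A normalised token has norm at most the square root of the width, and attention weights lie in $[0,1]$. Every residual update is therefore bounded by $d^{O(c)}$, with an exponent independent of $L$. The embeddings are $\prec d^{O(c)}$. All node sizes and coefficient sums consequently satisfy the definition of a circuit with an integer $a=O(c)$.

Since $T+1\le17L$, Theorem 3 applies with $A=(18a+24)^{17}$. It applies to every sequence of spectra $\lambda\in\mathcal S_d$, so its conclusions are uniform over $\mathcal S$. ∎

### B.2 Twins and curricula

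*Proof of Corollary 1.* Fix $\zeta>0$. Consider the compact set of spectra that agree with $\lambda$ in $m_K$ and in $\sum_i(\zeta+\lambda_i)^{-1}$. Let $\lambda^\circ$ maximise $\sum_i\lambda_i^{K+1}$ over this set.

Suppose that $\lambda^\circ$ has $K+2$ distinct entries in $(0,\kappa)$. By Rolle's theorem, a nontrivial combination of $1,x,\dots,x^K,(\zeta+x)^{-2}$ has at most $K+1$ positive zeros. The Jacobian of the $K+1$ constraints and the objective with respect to those entries is therefore invertible. By the inverse function theorem, the objective can be increased with the constraints fixed, a contradiction. Allowing for the endpoints $0$ and $\kappa$, we obtain $\lambda^\circ\in\mathcal T_{K+3}$.

In the fixed-spectrum environment, the choice $\zeta=1$ preserves $\bar d_{\rm eff}$ exactly. In the Gaussian environment, the Marchenko–Pastur theorem for general covariance (Silverstein, 1995) gives $\bar d_{\rm eff}=n(1-\chi)+o(d)$, where $\chi$ is the unique positive solution of

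$$n(1-\chi)=\sum_i\frac{\chi(\lambda_i+\tau^2)}{1+\chi(\lambda_i+\tau^2)}.$$

The error is uniform over spectra, since every sequence has a subsequence along which the spectral law and $d/n$ converge. With $\zeta=\chi^{-1}+\tau^2$, the twin satisfies this equation with the same $\chi$.

Theorem 1 with $\mathcal S=\mathcal T_{K+3}$, together with Eq. (3), gives the remaining claims. ∎

*Proof of Corollary 2.* Draw $\lambda'$ from $\nu'$. Then draw $\lambda$ from $\nu$ conditionally on having the same value of $(m_K,\bar d_{\rm eff})$. The marginal law of $\lambda$ is at most $W\nu$. Theorem 1 and Eq. (3) give $\mathcal E(\lambda')\le\mathcal E(\lambda)+d^{-2}$ almost surely. Take expectations and use $\mathcal E\ge0$. ∎

### B.3 Necessity of exponentially many levels

*Proof of Theorem 2.* We define a predictor that switches itself off when it detects too many levels, and then implement it.

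**A polynomial predictor.** Define a polynomial $\pi$ of degree $D$ by

$$1-(1+x)\pi(x)=r(x):=\Big(1-\frac{1+x}{20\kappa}\Big)^{D+1}.$$

For $f_\pi=x_\star^\top\pi(M)X^\top y$, diagonalising $M$ gives

$$\mathbb E[(f_\pi-f_R)^2\mid X]=\operatorname{tr}\big[M(M+I_d)^{-1}r(M)^2\big]. \tag{15}$$

Outside an event of probability $e^{-\Omega(d)}$, we have $\|M\|_{\rm op}\le18\kappa$. On $[0,18\kappa]$, we have $0\le r\le e^{-D/(20\kappa)}$. Hence $f_\pi$ satisfies $\mathcal E^{1/2}\le e^{-D/(20\kappa)}+o(1)$ on every spectrum.

Put $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$ and $M_c=X^\top\Pi X$, and let

$$u=d^{-1/2}x_\star^\top\pi(M_c)X^\top\Pi y.$$

The matrices $\pi(M_c)X^\top\Pi$ and $\pi(M)X^\top$ differ by a matrix of bounded rank whose norm has bounded moments. Thus $u-f_\pi/\sqrt d\to0$ in $L^2$. Moreover, $u$ has bounded moments of every order.

**Detecting the number of levels.** Let $\widehat m=(d^{-1}\operatorname{tr}M_c^j)_{j\le2D}$. Uniformly over spectra, $\widehat m$ is within $o(1)$ in $L^2$ of a fixed polynomial function of $m_{2D}(\lambda)/d$ (Bai & Silverstein, 2010, Chapter 4). This function is triangular with unit diagonal, and hence injective.

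The moment vectors of laws on $[0,\kappa]$ with at most $D$ atoms form a compact set. Their Hankel matrices of order $D+1$ are singular, whereas that of the uniform law is positive definite. The image of this compact set is therefore separated from the image of the uniform law.

By Leshno et al. (1993), there is a two-layer GELU network $\psi$, independent of $d$, that is arbitrarily close to zero on the former image and arbitrarily large at the latter. Define

$$f_0=\sqrt d\,\big[\operatorname{GELU}(u-\psi(\widehat m))-\operatorname{GELU}(-u-\psi(\widehat m))\big].$$

GELU is Lipschitz, tends to zero at $-\infty$, and satisfies $\operatorname{GELU}(u)-\operatorname{GELU}(-u)=u$. We can therefore choose $\psi$ so that, for large $d$, $\|f_0-f_\pi\|_2\le\eta\sqrt d/2$ on $\mathcal T_D$ and $\mathbb Ef_0^2\le\eta d/2$ on the evenly spaced spectrum.

**Implementation.** Let every token attend to the context tokens. Store a state $z$ in the residual stream as $\theta(z,-z)$, with $\theta$ small. LayerNorm with gain $\sqrt\epsilon/\theta$ returns $z$ with error $O(\theta^2\|z\|^3)$.

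Take two heads with the same values $v_j$, and with logits $\theta q_i^\top k_j$ and $0$. Expanding the softmax shows that $n/\theta$ times the difference of their outputs is

$$\sum_jq_i^\top(k_j-\bar k)\,v_j+O\Big(\theta n\max_j|q_i^\top k_j|^2\max_j\|v_j\|\Big), \tag{16}$$

where $\bar k$ is the mean key.

Suppose that each token with covariate $x$ stores $M_c^jx$ for $0\le j\le J$. Using the powers $j_1,j_2,j_3$ as queries, keys and values, the main term of Eq. (16) is $M_c^{j_1+j_2+j_3+1}x$. One block thus extends the stored powers to $3J+1$, and $L-2$ blocks reach $D$.

In block $L-1$, the query $\pi(M_c)x_\star$, keys $x_j$ and values $y_j/\sqrt d$ produce $u$. Further heads use the constant query $1$, with coordinate $l$ of $M_c^{j_2}x_j$ as key and coordinate $l$ of $M_c^{j_3}x_j$ as value. Summing over $l$ gives $\operatorname{tr}M_c^{j_2+j_3+1}$, and hence $\widehat m$. The feedforward layer of this block computes $\psi(\widehat m)$, and that of block $L$ computes $f_0$.

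To bound the errors, restrict to the event on which $\|M\|_{\rm op}\le18\kappa$ and $\|x_\star\|,\|y\|\le d$. Each sublayer introduces an error $O(\theta d^C)$, with $C$ absolute. In the first $L-2$ blocks, the stored context covariates evolve by fixed polynomials in matrices of bounded operator norm, and those of the query evolve linearly with bounded coefficients. Each of these blocks therefore amplifies errors by a constant, apart from a single factor $O(d)$ when an error passes from the context to the query. The last two blocks contribute an absolute power of $d$.

Taking $\theta=d^{-c_0}$ for a large absolute constant $c_0$ makes the total error $o(1)$, and gives an absolute size exponent. The excluded event is exponentially unlikely and all nodes have polynomially bounded moments, so $f-f_0\to0$ in $L^2$. This proves claims 1 and 2.

The logits and LayerNorm variances tend to zero in every $L^p$. The pre-activations are, up to vanishing errors, fixed affine functions of $\widehat m$, $\psi(\widehat m)$, $u$ and the analogues of $u$ at the context tokens. All of these have bounded moments, so the model is moderate on all spectra.

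Finally, the construction in Appendix B.2 gives a spectrum in $\mathcal T_D$ with the same $m_{D-3}$ as the evenly spaced one. Since $D\ge4$, its trace is $\Omega(d)$. By Eq. (15), the loss of $f_\pi$ there is

$$d-\mathbb E\operatorname{tr}\big[M(M+I_d)^{-1}\big(I_d-r(M)^2\big)\big]=d-\Omega(d),$$

with a constant independent of $\eta$. On the evenly spaced spectrum, claim 2 gives $\mathcal L\ge(1-\sqrt\eta)^2d$. For small $\eta$, the two losses of $f$ therefore differ by $\Omega(d)$. ∎
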